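# Width scaling under anisotropy: A phase transition for two-layer networks with high information exponent at small initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for feature learning are known for quadratic networks on anisotropic data, and for networks of higher information exponent on isotropic data. In both cases the risk decays as a power of the width. We show that this can fail when the two settings are combined. We study 2-homogeneous networks with a smooth even activation of information exponent $k\ge4$. The inputs are Gaussian with covariance eigenvalues $i^{-\beta}$, and the teacher is aligned with the covariance and has power-law strengths. For gradient flow and small-step online SGD from small initialization, we find the exact limit of the risk curve as the dimension $d$ grows at fixed width $m$, and then its asymptotics in $m$.

For $\beta\le1$ and an explicit range of initialization scales, every neuron learns a different feature, and the risk is a power law in width and time. For $\beta>1$ and every vanishing initialization scale, the neurons collapse onto polylogarithmically many features. The risk then plateaus at a negative power of $\log m$, which we determine. For gradient flow with $k\ge6$ and initial variance $o(1/d)$, the collapse is permanent. At a suitable initialization scale, $1/i$ is therefore the only power-law spectrum for which gradient flow reaches a risk polynomially small in $m$ within time polylogarithmic in $d$.

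## 1 Introduction

The loss of a large neural network falls as a power of its size and training time [KMH+20, HBM+22]. For two-layer networks, the leading explanation is sequential. The target is a sum of features of decreasing strength, they are learned one after another, and each costs about one neuron. On isotropic Gaussian data this has been proved for even activations of information exponent above two [RNWL25], and for the quadratic activation [BEVW25].

Erdogdu, Tong, Vural and Yu [ETVY] recently extended the quadratic case to covariances with eigenvalues $i^{-\beta}$. When feature $i$ lies along the $i$-th eigenvector and contributes $i^{-2a}$ to the label variance, they obtain

$$\mathcal R\asymp t^{-\frac{2a-1}{a+\beta}}+m^{-(2a-1)} \tag{1.1}$$

at rescaled time $t$ and width $m$. The law has the same form for every $\beta$. Its width term is the error of keeping the $m$ strongest features.

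A quadratic network, however, depends on its weights only through $WW^\top$. Two parallel neurons are thus equivalent to one active neuron and one idle neuron, and no width is wasted. Other activations lack this symmetry. We ask:

> **Q1:** What replaces (1.1) when the activation is not quadratic?
>
> **Q2:** Does stronger anisotropy always make features easier to learn?

### 1.1 Our Contributions

We answer both questions for the networks of [RNWL25] on the aligned data of [ETVY]. The activation is smooth and even, and its information exponent, the degree of its first nonzero Hermite coefficient, is $k\ge4$. The initial variance $1/\rho$ tends to zero. All limits take $d\to\infty$ at fixed $m$. Put

$$R=\operatorname{tr}\Sigma,\qquad \gamma=a+\frac{k\beta}{2},\qquad \theta=\frac{2\gamma}{2\gamma+k-2}.$$

| Setting | Unit of time | Risk scaling | Result |
|---|---|---|---|
| Quadratic, $\beta>0$ | $\log d$ | $t^{-\frac{2a-1}{a+\beta}}+m^{-(2a-1)}$ | [ETVY] |
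| $k\ge4$, $\beta=0$ | $d^{(k-2)/2}$ | $t^{-\frac{2a-1}{a}}+m^{-(2a-1)}$ | [RNWL25] |
| $k\ge4$, $\beta\le1$ | $R^{(k-2)/2}$ | $t^{-\frac{2a-1}{a+k\beta/2}}+m^{-(2a-1)}$ | Theorem 1 |
| $k\ge4$, $\beta>1$ | $\log\rho$ | $t^{-\frac{2a-1}{a+\beta}}+(\log m)^{-\frac{2a-1}{\theta}}$ | Theorem 2 |

*Table 1: Scaling laws at small initialization. The two middle rows omit factors logarithmic in $m$.*

1. **A power law for $\beta\le1$** (Section 3.1). If $\rho\ge R^{k+1}$ and $\log\rho\ll R^{(k-2)/2}$, the limiting risk is given by a random matching of neurons to features. We derive its scaling law, including the leading constant.

2. **A logarithmic law for $\beta>1$** (Section 3.2). For any $\rho\to\infty$, the network learns only $\Theta((\log m)^{1/\theta})$ features. Learning the first $n$ features thus takes width $\exp(\Theta(n^\theta))$, although width $n$ suffices to represent them. This holds up to time $\rho^{o(1)}$. For gradient flow with $k\ge6$ and $\rho\gg d$, it holds for all time.

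3. **A critical spectrum** (Section 4). At a suitable initialization scale, $\beta<1$ costs time polynomial in $d$. Within polylogarithmic time, $\beta>1$ costs width superpolynomial in the number of features. The case $\beta=1$ pays neither price.

### 1.2 Additional related works

**Orthogonal teachers.** Gradient dynamics for orthogonal two-layer teachers are studied in [LMZ20, OSSW24, RL24, ZXDF26], and specialization at extensive width in [ZBG26]. The greedy selection rule in Theorem 1 appears in [BAGP24, RNWL25]. Deflation, in which a fitted feature stops attracting other neurons, is analyzed in [GRWZ21, RNWL25]. Under the correlation loss there is no deflation, and covering the features is a coupon collector problem [SBH25]. Theorem 2 shows that anisotropy brings this problem back under the squared loss.

**Anisotropic data.** Covariance structure in single-index learning is treated in [MHWSE23, BMI25, BLMI25]. With one feature, the allocation of neurons plays no role. The threshold $\beta=1$ also separates regimes of kernel regression [RWL26].

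**Early alignment.** Small neurons are known to align before they grow [MBG18], which can lead to spurious stationary points [BF24]. Our contribution is to compute the sizes of the basins and the scaling law that they imply. Our expansion around clusters of neurons is in the spirit of [Chi22, ZGJ21].

**Comparison with [RNWL25].** That work treats $\beta=0$. It lets the width grow with $d$ and permits much larger SGD steps than we do. Theorem 1 carries its mechanism to $0<\beta\le1$. Theorem 2, our main result, shows that the mechanism stops there and identifies what replaces it.

## 2 Background and Problem Setting

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\hat u=u/|u|$, and $|w|_\Sigma=|\Sigma^{1/2}w|$. The restriction of $u$ to a set $S$ of coordinates is $u_S$. Constants $c,C>0$ never depend on $d$ and may change between lines. We write $f\ll g$ for $f=o(g)$.

### 2.1 Student-teacher Setting

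Both networks are built from the 2-homogeneous unit

$$\psi(w;x)=|w|_\Sigma^2\,\phi\big(\langle w,x\rangle/|w|_\Sigma\big),\qquad x\sim\mathcal N(0,\Sigma).$$

For $\Sigma=I$ this is the unit of [RNWL25]. For $\phi(z)=z^2-1$ it is the centered quadratic unit of [ETVY].

**Assumption 1 (Activation).** The function $\phi$ is even and $C^3$, and it and its first three derivatives are polynomially bounded. Its normalized Hermite coefficients satisfy $\sum_n c_n^2=1$, and the first nonzero one is $c_k$ with $k\ge4$.

**Teacher Network.** The label is $y=\sum_{i\le d}\lambda_i\psi(e_i;x)+\varepsilon$, where $\varepsilon$ is independent and centered with finite fourth moment.

**Assumption 2 (Spectral alignment and power laws).** The $e_i$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues $\sigma_i=i^{-\beta}$, where $\beta\ge0$. Moreover, $\tau_i:=\lambda_i\sigma_i=i^{-a}$ with $a>1/2$.

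In the notation of [ETVY], $a=\alpha+\beta$. We work in the basis $(e_i)$. With $z=\Sigma^{-1/2}x$, the target is $f^*=\sum_i\tau_i\phi(z_i)$.

**Student Network.** The student is $f=\sum_{j\le m}\psi(w_j;x)$, with excess risk $\mathcal R=\mathbb E_x(f^*-f)^2$. The $i$-th coordinate of $w_j(0)$ is $g_{ij}/\sqrt\rho$, where $g=(g_{ij})_{i\ge1,\,j\le m}$ is one array of independent standard Gaussians used for all $d$. We train by

$$\dot w_j=-\tfrac14\nabla_{w_j}\mathcal R \tag{GF}$$

or, with a fresh sample at each step, by

$$w_j\leftarrow w_j-\tfrac\eta4\nabla_{w_j}(y-f(x))^2. \tag{SGD}$$

For (SGD), $\mathcal R(t)$ is the risk after $\lfloor t/\eta\rfloor$ steps. Limits hold for almost every $g$. For (SGD) they are in probability over the samples.

## 3 Main Result: Two scaling laws

### 3.1 Diverging effective dimension

Give feature $i$ and neuron $j$ the clock $t_{ij}=i^\gamma|g_{ij}|^{-(k-2)}$. Select the smallest clock, delete its row and column, and repeat $m$ times. Let $t_i$ be the clock selected in row $i$, with $t_i=\infty$ if there is none. Set

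$$T=\frac{2R^{(k-2)/2}}{k(k-2)c_k^2},\qquad L_m(t)=\sum_{i\ge1}\tau_i^2\,\mathbf 1\{t<t_i\}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta\le1$. Suppose $\rho\ge R^{k+1}$ and $\log\rho\ll R^{(k-2)/2}$. Run (GF), or (SGD) with $\eta\le R^{-6k}$. For every fixed $m$ and every $t>0$ different from all $t_i$,*

$$\mathcal R(tT)\to L_m(t)\qquad(d\to\infty).$$

*Put $n=\big(t(2\log m)^{(k-2)/2}\big)^{1/\gamma}$. As $m,n\to\infty$,*

$$\mathbb E L_m(t)\sim\frac{\min(m,n)^{-(2a-1)}}{2a-1}. \tag{3.1}$$

The width exponent agrees with (1.1). The time exponent $(2a-1)/(a+k\beta/2)$ is strictly smaller whenever $\beta>0$. On isotropic data the information exponent only sets the unit of time, whereas here it also sets the slope.

### 3.2 Bounded effective dimension

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\beta>1$, and let $\rho\to\infty$ at any rate. There are i.i.d. indices $\iota(1),\dots,\iota(m)$, each a function of one column of $g$, with the following properties. Write $I=\{\iota(1),\dots,\iota(m)\}$.*

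*(a) With constants depending only on $a,\beta,\phi$,*

$$c\,e^{-Ci^\theta}\le\mathbb P(\iota=i)\le\mathbb P(\iota\ge i)\le Ce^{-ci^\theta}\qquad(i\ge1).$$

*(b) Let $\log\rho\ll\Theta=\rho^{o(1)}$. Run (GF), or (SGD) with $\eta\le\Theta^{-12}$. Suppose $t_d\le\Theta$ and $t_d/\log\rho\to t\in(0,\infty]$, where $2t\ne i^{a+\beta}$ for all $i$. For every fixed $m$,*

$$\mathcal R(t_d)\to\tilde L_m(t):=\sum_{i\ge1}\tau_i^2\big(1-\mathbf 1\{i\in I,\ i^{a+\beta}<2t\}\big).$$

*Uniformly in $t\in[1,\infty]$ and $m\ge2$,*

$$\mathbb E\tilde L_m(t)\asymp t^{-\frac{2a-1}{a+\beta}}+(\log m)^{-\frac{2a-1}{\theta}}. \tag{3.2}$$

*(c) For (GF) with $k\ge6$ and $\rho\gg d$, part (b) holds with no upper bound on $t_d$.*

**Remark 1.**

- By (a), with probability tending to one as $m\to\infty$, the set $I$ contains every $i\le c(\log m)^{1/\theta}$ and no $i\ge C(\log m)^{1/\theta}$.
- The time exponent in (3.2) is exactly the quadratic one, although $\phi$ has no quadratic component. For $\beta>0$, each side of the transition thus keeps one term of (1.1) and loses the other.
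- Part (b) covers both initializations of [ETVY], namely $\rho=d$ and $\rho=R\operatorname{polylog}d$.

## 4 Critical Regime

We now compare all spectra under the same time budget.

**Corollary 1.** *Under Assumptions 1 and 2, run (GF) with $\rho=R^{k+1}e^{\sqrt{\log d}}$. Fix $A\ge k/2$ and $m\ge2$, and let $\mathcal R_m=\limsup_d\mathbb E\,\mathcal R(\log^Ad)$. Then*

$$\mathcal R_m=\sum_i\tau_i^2\quad(\beta<1),\qquad \mathcal R_m\le Cm^{-(2a-1)}\quad(\beta=1),\qquad \mathcal R_m\asymp(\log m)^{-\frac{2a-1}\theta}\quad(\beta>1).$$

*Proof.* The risk is nonincreasing and $\mathcal R(0)$ is bounded in $L^2$, so we may pass to expectations. We have $\log^Ad\ll T$ for $\beta<1$ and $\log^Ad\gg T$ for $\beta=1$. Theorem 1 gives these two cases. For $\beta>1$, apply Theorem 2 with $\Theta=\log^Ad$. ∎

**Remark 2.** At $\beta=1$, Theorem 1 also shows that SGD attains the power law with $O(\log^{7k}d)$ samples. For any $\beta>0$, replacing $x$ by $\Sigma^{(1/\beta-1)/2}x$ produces the spectrum $1/i$ and leaves the labels unchanged. For $\beta>1$, this partial whitening restores the width power law in polylogarithmic time, while full whitening costs time $d^{(k-2)/2}$.

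## 5 Overview of Proof Techniques

**Two competing times.** A small neuron needs time of order $R^{(k-2)/2}$ to find a feature, and time of order $\log\rho$ to grow to full size. If the search is slower, the first neuron to find a feature fits it before a second one arrives. If $R$ is bounded, every neuron has chosen a feature before any feature is fitted, so the choices are independent.

**Basin sizes.** Suppose $g_i^2\approx J$. Feature $i$ then beats the typical coordinates beyond index $iJ^{-(k-2)/(2\gamma)}$, and the earlier coordinates must be atypically small. Balancing the two costs gives $J=i^\theta$. The upper bound is harder, because the flow shrinks high-variance coordinates and might push a neuron ever further into the tail. We exclude this using the monotonicity of the neuron's correlation with the teacher, together with a balance law for its Euclidean norm.

**Permanence.** The collapsed states are degenerate. Spreading a cluster by an angle $\delta$ costs order $\delta^4$ and gains at most order $\delta^k$ from unlearned features. This protects a neuron only while its share of the cluster stays bounded below. An almost conserved quantity controls these shares for all time.

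**Extension to online SGD.** The finite-horizon arguments tolerate a small relative error in each neuron's velocity. An interpolation of SGD has such an error.

## 6 Conclusion

For networks of high information exponent trained from small initialization, anisotropy has two opposite effects. It shortens the search for features. Once the effective dimension is bounded, it also removes the delays between neurons that let them divide the features among themselves. The width law then changes from a power of $m$ to a power of $\log m$.

**Limitations and future work.** (i) We assume spectral alignment and Gaussian inputs. (ii) The width is fixed before $d\to\infty$, and the SGD step sizes are not optimized. (iii) We do not treat initializations of order one, which may avoid the collapse. (iv) Activations with a nonzero second Hermite coefficient are excluded, so we neither prove nor refute the universality conjecture made for them in [ETVY].

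## References

[BAGP24] G. Ben Arous, C. Gerbelot, V. Piccolo. High-dimensional optimization for multi-spiked tensor PCA. arXiv:2408.06401.

[BEVW25] G. Ben Arous, M. A. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. 2025.

[BF24] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. 2024.

[BLMI25] G. Braun, B. Loureiro, H. Q. Minh, M. Imaizumi. Fast escape, slow convergence: Learning dynamics of phase retrieval under power-law data. 2025.

[BMI25] G. Braun, H. Q. Minh, M. Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. AISTATS, 2025.

[Chi22] L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Mathematical Programming, 2022.

[ETVY] M. A. Erdogdu, X. T. Tong, M. Vural, Q. Yu. Feature learning under anisotropy: Scaling and sample complexity of quadratic networks. Preprint.

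[GRWZ21] R. Ge, Y. Ren, X. Wang, M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.

[HBM+22] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556.

[Irw70] M. C. Irwin. On the stable manifold theorem. Bulletin of the London Mathematical Society, 1970.

[KMH+20] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

[LMZ20] Y. Li, T. Ma, H. R. Zhang. Learning over-parametrized two-layer ReLU neural networks beyond NTK. arXiv:2007.04596.

[MBG18] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. 2018.

[MHWSE23] A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu. Gradient-based feature learning under structured data. NeurIPS, 2023.

[OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. COLT, 2024.

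[RL24] Y. Ren, J. D. Lee. Learning orthogonal multi-index models: A fine-grained information exponent analysis. arXiv:2410.09678.

[RNWL25] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[RWL26] L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks: Sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.

[SBH25] B. Şimşek, A. Bendjeddou, D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. AISTATS, 2025.

[ZBG26] S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.

[ZGJ21] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

[ZXDF26] M. Zhou, W. Xu, S. S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879.

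## A Preliminaries for Proofs

Put $u_j=\Sigma^{1/2}w_j$, $U=(u_j)_j$ and $f_u(z)=|u|^2\phi(\langle\hat u,z\rangle)$. Let $\nu=2\gamma/(k-2)$, so that $\theta=\nu/(\nu+1)$. Define

$$h(s)=\sum_nc_n^2s^n,\qquad p(s)=sh'(s)-2h(s),\qquad c_*=2/h'(1).$$

By Assumption 1, $h\in C^3[-1,1]$. The map $u\mapsto f_u\in L^2$ is $C^3$ away from zero, with bounds on the unit sphere that do not depend on $d$. In particular, $\mathcal R$ is Lipschitz in $U$ on bounded sets. For $|s|\le1$,

$$c_k^2s^k\le h\le s^k,\quad kh\le sh'\le h'(1)h,\quad 0\le p\le(1-c_*)sh',\quad 0\le h''\le Cs^{k-2}. \tag{A.1}$$

We have $\langle f_u,f_v\rangle_{L^2}=|u|^2|v|^2h(s)$ with $s=\langle\hat u,\hat v\rangle$. Hence (GF) reads $\dot u_j=V_j(U)$, where

$$V_j(U)=\Sigma\Big[\sum_i\tau_iK(u_j,e_i)-\sum_lK(u_j,u_l)\Big],\qquad K(u,v)=\tfrac12|u||v|h'(s)\,v-\tfrac12|v|^2p(s)\,u. \tag{A.2}$$

Note that $K(u,u)=|u|^2u$, and that changing the sign of a neuron is a symmetry. On bounded sets,

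$$|V_j(U)|\le C|u_j|,\qquad |V_j(U)-V_j(U')|\le C|u_j-u_j'|+C|u_j|\max_l|u_l-u_l'|. \tag{A.3}$$

**Lemma 1.** *If $v=\omega e_i+v^\perp$ with $v^\perp\perp e_i$, then*

$$|K(u,v)-\omega^2K(u,e_i)|\le C|u|\big(|v||v^\perp||\hat u_i|^{k-2}+|v^\perp|^2\big).$$

*Proof.* By (A.1), $\|\partial_vK\|\le C|u||v||s|^{k-2}$. Along $v_t=\omega e_i+tv^\perp$ we have $|s|\le|\hat u_i|+t|v^\perp|/|v_t|$, and the last ratio is at most one. Integrate over $t\in[0,1]$. ∎

A **$\xi$-trajectory** is an absolutely continuous curve satisfying $|\dot u_j-V_j(U)|\le\xi|u_j|$ for all $j$.

**Lemma 2.** *Let $\xi\to0$, $\Theta\ge1$ and $\eta\le\xi^5/(R\Theta)$. With probability $1-O(\xi)$, some $\xi$-trajectory with the same initial point stays within $O(\xi)$ of (SGD), up to time $\Theta$ or until $\max_j|u_j|=2$.*

*Proof.* With $\zeta=\langle\hat u_j,z\rangle$, one step adds to $u_j$ the vector

$$\tfrac\eta2(y-f)\,\Sigma\big[|u_j|\phi'(\zeta)z+(2\phi(\zeta)-\zeta\phi'(\zeta))u_j\big].$$

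Its conditional mean is $\eta V_j(U)$. The fourth moment of $y$ is bounded because $\sum\tau_i^2<\infty$. By Hölder's inequality, the conditional second moment of the step is at most $C\eta^2R|u_j|^2$ on bounded sets.

Split time into blocks of length $\Delta=\eta\lfloor c\xi/\eta\rfloor$. In a block starting at $U^0$, stop if any $|u_j|$ doubles. By Doob's inequality, the martingale part of $u_j$ stays below $\Delta^2|u_j^0|$ except with probability $C\eta R/\Delta^3$.

When this holds for all $j$, (A.3) shows that each neuron moves by $O(\Delta|u_j^0|)$, so no stopping occurs. The increment over the block is $\Delta V_j(U^0)+O(\Delta^2|u_j^0|)$. For small $c$, linear interpolation between block endpoints is therefore a $\xi$-trajectory. The total failure probability is at most $C\eta R\Theta/\Delta^4=O(\xi)$. ∎

It suffices to prove Theorem 1 for $\xi$-trajectories with $\xi=R^{-k}$, and Theorem 2(b) with $\xi=\Theta^{-2}$. In both proofs $\max_j|u_j|$ stays below $2$.

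## B Proof of Theorem 1

### B.1 The limiting risk curve

Fix $g$ such that the clocks are distinct, $|g_{ij}|=O(\sqrt{\log i})$, and $\sum_{i\le d}\sigma_ig_{ij}^2\sim R$. These properties hold almost surely, the last by Kolmogorov's strong law.

Let $\iota(j)$ be the feature matched to neuron $j$. The greedy rule and the divergence of $t_{ij}$ in $i$ give

$$\Delta:=\inf_{j,\ i\ne\iota(j)}\big(t_{ij}-\min(t_i,t_{\iota(j)})\big)>0.$$

Write $u_j=\omega_je_{\iota(j)}+u_j^\perp$, where we may assume $\omega_j(0)>0$. Let $u_{ij}$ be the $i$-th coordinate of $u_j$, and put $s_{ij}=u_{ij}/|u_j|$ and $v_j=\sqrt\rho\,u_j$.

Fix $\bar t>\max_jt_{\iota(j)}$ and the constant $M=2+2\bar t\,T/(\Delta R^{(k-2)/2})$. We work on the largest interval $[0,t_*]\subset[0,\bar tT]$ on which

$$\sigma_i\tau_i\int_0^t|s_{ij}|^{k-2}\le M\qquad\text{for all }j\text{ and }i\ne\iota(j). \tag{H}$$

Steps 1–3 apply as far as $t_*$, and Step 4 shows that $t_*=\bar tT$. Constants may depend on $g,m,\bar t$, but not on the large threshold $L$ introduced below. Terms $o(1)$ refer to $d\to\infty$ at fixed $L$.

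**Step 1: Decoupling.** Let

$$D(t)=\sup_{[0,t]}\max_j\big(|u_j^\perp|+(\omega_j^2-\tau_{\iota(j)})_+\big),$$

and suppose for now that $D\le1/T$. Set $\tau_{ij}=(\tau_i-\omega_l^2)_+$ if $i=\iota(l)$ for some $l\ne j$, and $\tau_{ij}=\tau_i$ otherwise. Lemma 1 gives

$$\dot u_{ij}=(b_{ij}-\sigma_i\kappa_j)u_{ij}+E_{ij},\qquad b_{ij}=\frac{\sigma_i\tau_{ij}h'(s_{ij})}{2s_{ij}},\qquad \kappa_j=|u_j|^2+\tfrac12\sum_i\tau_{ij}p(s_{ij}), \tag{B.1}$$

where $b_{ij},\kappa_j\ge0$ and

$$|E_j|\le\Big(\xi+CD\sum_{l\ne j}|s_{\iota(l)j}|^{k-2}+CD^2\Big)|u_j|.$$

For $i\ne\iota(j)$, (H) gives $\int b_{ij}\le C$. Therefore

$$|u_{ij}(t)|\le C\Big(|u_{ij}(0)|+\int_0^t|E_{ij}|\Big). \tag{B.2}$$

For $i=\iota(j)$, with $q(s)=\frac12(h'(s)/s-p(s))$,

$$\dot\omega_j=\sigma_i\omega_j\Big[\tau_iq(s_{ij})-|u_j|^2-\tfrac12\sum_{l\ne i}\tau_{lj}p(s_{lj})\Big]+E_{ij}. \tag{B.3}$$

Since $q(s)=\frac12\sum_nc_n^2s^{n-2}(n-(n-2)s^2)$, we have $c_k^2s^{k-2}\le q(s)\le q(1)=1$.

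Whenever $\omega_j^2\ge\tau_i$, all other $|s_{lj}|$ are $O(D)$. Thus (B.3) yields $(\omega_j^2-\tau_i)_+\le C(\xi+D^2)$. Combining this with (B.2) gives

$$D(t)\le C\sqrt{R/\rho}+C\xi T+C\int_0^t(\chi+1/T)D,\qquad \chi=\sum_j\sum_{l\ne j}|s_{\iota(l)j}|^{k-2}.$$

By (H), $\int\chi\le C$. Grönwall's inequality gives $D\le CR^{-k/2}\ll1/T$, which justifies our supposition. It also gives $|E_j|\le CR^{-k/2}|u_j|$.

Let $\Omega_j(t)=\sup_{[0,t]}\sqrt\rho\,|\omega_j|$. Since $TR^{-k/2}=O(1/R)$, (B.2) implies

$$|v_j|\le C(\sqrt R+\Omega_j),\qquad |v_{ij}|\le C\sqrt{\sigma_i}|g_{ij}|+\epsilon_{ij}\quad(i\ne\iota(j)), \tag{B.4}$$

where $(\sum_i\epsilon_{ij}^2)^{1/2}\le C(R^{-1/2}+\Omega_j/R)$.

**Step 2: Search.** Let $\vartheta_j$ be the first time at which $\Omega_j=L$. Before it, (B.4) gives

$$\sum_i\tau_i|v_{ij}|^k\le C\sum_{i\le d}i^{-\gamma}|g_{ij}|^k+CL^k=o(R),$$

because $\gamma>\beta$ and $R\to\infty$. While $|v_j|^2\in[R/2,2R]$, both $\kappa_j$ and $\sum_ib_{ij}s_{ij}^2$ are therefore $o(1/T)$. By (B.1), $|v_j|^2=(1+o(1))R$ throughout the search.

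Also $\max_i|s_{ij}|\to0$. Hence, uniformly in $i$,

$$b_{ij}=(1+o(1))\frac{\sigma_i\tau_{ij}|v_{ij}|^{k-2}}{(k-2)T}. \tag{B.5}$$

For $i=\iota(j)$, in time units of $T$, the coordinate $v=v_{ij}$ solves $v'=\sigma_i\tau_iv^{k-1}/(k-2)+o(1)$. Since $\sigma_i\tau_iv(0)^{k-2}=1/t_i$,

$$\vartheta_j/T\to t_i-L^{2-k}/(\sigma_i\tau_i). \tag{B.6}$$

**Step 3: Growth.** Let $i=\iota(j)$ and $s=s_{ij}$, and consider times after $\vartheta_j$. While $\sqrt\rho\,\omega_j\ge\Omega_j/2$, (B.4) gives

$$s\ge c\min(1,\Omega_j/\sqrt R),\qquad \tau_l|s_{lj}|^{k-2}\le C(\Omega_j^{2-k}+R^{2-k})s^{k-2}\quad(l\ne i). \tag{B.7}$$

The sum in (B.3) is thus at most $CL^{2-k}s^{k-2}$, and $|E_{ij}|/\omega_j=o(s^{k-2})$. If $\omega_j\le R^{-k/4}$, then $|u_j|^2=o(s^{k-2})$. Otherwise $s=1-o(1)$.

In both cases, for large $L$, we get $\dot\omega_j\ge cs^{k-2}\omega_j$ as long as $\omega_j^2\le\tau_i/2$. In particular $\omega_j$ increases, so (B.7) persists. It reaches $\omega_j^2=\tau_i/2$ within time $C(TL^{2-k}+\log\rho)$.

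From then on, (B.3) reads $\dot\omega_j/\omega_j=\sigma_i(\tau_i-\omega_j^2)+o(1)$. Since $\log\rho\ll T$,

$$\omega_j^2=\tau_i+o(1)\quad\text{after time }(t_i+CL^{2-k})T. \tag{B.8}$$

**Step 4: Closing (H).** By (B.7) and $s^{k-2}dt\le C\,d\log\omega_j$, the growth phase contributes at most $CL^{2-k}+o(1)$ to (H). Later times contribute $O(TD^{k-2})=o(1)$.

For the search phase, fix $i\ne\iota(j)$. By (B.1),

$$|v_{ij}|\le\bar v:=|v_{ij}(0)|+CR^{-1/2}+\int_0^tb_{ij}|v_{ij}|.$$

The quantity $X=\sigma_i\tau_i\bar v^{k-2}$ satisfies $X(0)=1/t_{ij}+o(1)$, uniformly in $i$. By (B.5), (B.6) and (B.8), for $t\le\vartheta_j$,

$$\frac1{X(t)}\ge\frac1{X(0)}-\frac{1+o(1)}T\int_0^t\frac{\tau_{ij}}{\tau_i}\ge\frac1{X(0)}-\min(t_i,t_{\iota(j)})-CL^{2-k}-o(1).$$

The right side is at least $\Delta/2$ for large $L$ and $d$. The search thus contributes at most $M-2+o(1)$ to (H). The total is at most $M-1$, so $t_*=\bar tT$.

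Since $L$ and $\bar t$ can be arbitrarily large, (B.6) and (B.8) give $\omega_j^2(tT)\to\tau_{\iota(j)}\mathbf 1\{t>t_{\iota(j)}\}$. Together with $D\to0$, this proves $\mathcal R(tT)\to L_m(t)$. ∎

### B.2 Proof of (3.1)

Fix a small $\epsilon>0$, on which constants may depend. We have

$$\pi_i:=\mathbb P(t_{ij}\le t)=\mathbb P\big(g_{ij}^2\ge2(i/n)^\nu\log m\big)\le m^{-(i/n)^\nu}.$$

At most $m$ rows are ever matched. For $i\ge(1+\epsilon)n$, we have $\mathbb P(t_i\le t)\le m\pi_i\le m^{-c}$. These two facts give the lower bound.

For the upper bound, decrease $t$ if necessary so that $n\le(1-3\epsilon)m$. The number of rows $i\ge(1+\epsilon)n$ containing a clock below $t$ is a sum of independent indicators with mean $o(m)$. It is at most $\epsilon m$ with probability $1-e^{-cm}$.

Fix $i\le(1-\epsilon)n$, so that $m\pi_i\ge m^c$, and run the matching without row $i$. This run is independent of row $i$. With probability $1-e^{-cm}$, it leaves at least $\epsilon m$ columns free at time $t$.

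If $t_i>t$, the two runs agree up to time $t$, and $t_{ij}>t$ in every free column. Hence

$$\mathbb P(t_i>t)\le e^{-cm}+e^{-\epsilon m^c}.$$

These rows contribute $o(m^{1-2a})$ in total. The others contribute at most $\sum_{i>(1-\epsilon)n}i^{-2a}$. Letting $\epsilon\to0$ completes the proof. ∎

## C Proof of Theorem 2(a)

Let $\beta>1$. For one column $(g_i)$ of $g$, the vector $u(0)=(\sqrt{\sigma_i}g_i)_{i\ge1}$ lies in $\ell^2$ almost surely. Dropping the student terms from (A.2) gives the **single-neuron flow**

$$\dot u_i=(b_i-\sigma_i\kappa)u_i,\qquad b_i=\frac{\sigma_i\tau_ih'(s_i)}{2s_i},\qquad \kappa=\tfrac12\sum_i\tau_ip(s_i),\qquad s=\hat u. \tag{C.1}$$

Its vector field is 1-homogeneous, Lipschitz, and $C^1$ on $\ell^2\setminus\{0\}$. We show that almost surely $\hat u(t)\to\pm e_\iota$ for some index $\iota$. This defines the indices in Theorem 2.

Put $w_i=u_i/\sqrt{\sigma_i}$ and

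$$F=|u|^2\sum_i\tau_ih(s_i),\qquad G=\sum_ii^{-\gamma}w_i^k,\qquad \Phi(t)=\int_0^tF,\qquad \zeta(t)=\int_0^t|u|^{2-k}.$$

The flow is $\dot w=\frac12\nabla_wF$, so $F$ is nondecreasing and $\Phi\to\infty$. By (A.1),

$$b_i\asymp i^{-\gamma}w_i^{k-2}\dot\zeta,\qquad F\asymp G\dot\zeta,\qquad \sum_ib_iw_i^2-\kappa|u|^2=F,\qquad \kappa|u|^2\le CF. \tag{C.2}$$

### C.1 Confinement to finitely many coordinates

Let $J\ge1$ be an integer and $n=\Lambda J$, where $\Lambda$ is a large constant chosen below. Consider the events

$$\frac N2\le\sum_{N<i\le2N}g_i^2\le2N\quad\text{for all }N\in\{J,2J,4J,\dots\}, \tag{E1}$$

$$Y:=\sum_ig_i^2\min\big(1,(n/i)^\gamma|g_i|^{k-2}\big)\le C_0n. \tag{E2}$$

The first fails with probability at most $Ce^{-cJ}$. The $i$-th term $Y_i$ of $Y$ satisfies

$$\mathbb Ee^{Y_i/4}\le1+\mathbb E\,Y_ie^{g_i^2/4}\le1+C\min(1,(n/i)^\gamma).$$

Since $\gamma>1$, we get $\mathbb Ee^{Y/4}\le e^{Cn}$. So for a suitable $C_0$, (E2) fails with probability at most $e^{-n}$.

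Assume both events, and let $S=\{i:(n/i)^\gamma|g_i|^{k-2}\ge1\}$. Then

$$\sum_{i\in S}(i/n)^\nu\le C_0n,\qquad \sum_{i\notin S}i^{-\gamma}|g_i|^k\le C_0n^{1-\gamma}. \tag{C.3}$$

In particular, $\max S\le Cn^{1/\theta}$. By (C.2), there is $c_1>0$ such that $|w_i|\le2|g_i|$ for all $i\notin S$ while $\zeta\le c_1n^\gamma$.

**Lemma 3.** *If $\Lambda$ is large enough, then on these events $\zeta(\infty)<c_1n^\gamma$ and $|w_S|\to\infty$.*

*Proof.* Constants in this proof do not depend on $\Lambda$, or on the number $M$ below.

*The norm cannot shrink quickly.* Let $A=\int_0^t\kappa$, so that $|u_i|\ge|u_i(0)|e^{-\sigma_iA}$. For $N$ as in (E1), we have $|u|^2\ge cN^{1-\beta}$ while $A\le N^\beta$. By the time $A=N^\beta$, (C.2) gives $\Phi\ge c\int|u|^2dA\ge cN$. Consequently, for every $X\ge J$,

$$\Phi\le X\quad\Longrightarrow\quad|u|^2\ge cX^{1-\beta}.$$

*Initial growth of $\Phi$.* By (E1), the first $2J$ coordinates carry a constant fraction of $|u(0)|^2$, and $|u(0)|^2\ge cJ^{1-\beta}$. Jensen's inequality gives $F\ge F(0)\ge cJ^{-\lambda}$, where $\lambda=a+\beta+k/2-2>0$. Since $d\zeta/d\Phi=|u|^{2-k}/F$, at the time when $\Phi=X$ we have

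$$\zeta\le CX^{1+(\beta-1)(k-2)/2}J^\lambda=CX^\gamma(J/X)^\lambda. \tag{C.4}$$

*Later growth of $\Phi$.* While $\zeta\le c_1n^\gamma$, (C.2) and (C.3) give

$$\frac d{dt}|w_S|^2\ge2F-2\sum_{i\notin S}b_iw_i^2\ge2F-Cn^{1-\gamma}\dot\zeta. \tag{C.5}$$

Thus $|w_S|^2\ge2\Phi-Cn\ge\Phi$ once $\Phi\ge Mn$, for large $M$. Hölder's inequality and (C.3) then yield

$$G\ge|w_S|^k\Big(\sum_{i\in S}i^\nu\Big)^{1-k/2}\ge cn^{-\gamma}n^{1-k/2}\Phi^{k/2}.$$

As $d\zeta/d\Phi\asymp1/G$, the increase of $\zeta$ after $\Phi=Mn$ is at most $Cn^\gamma M^{1-k/2}$. Adding (C.4) with $X=Mn$ gives

$$\zeta\le Cn^\gamma\big(M^{\gamma-\lambda}\Lambda^{-\lambda}+M^{1-k/2}\big).$$

Choose $M$ and then $\Lambda$ so that this is at most $c_1n^\gamma/2$. The bound then holds for all time, and (C.5) gives $|w_S|\to\infty$. ∎

Letting $J\to\infty$ shows that almost surely $\zeta(\infty)<\infty$, and that for some finite $S$ the vector $u_{S^c}$ is bounded while $|u_S|\to\infty$.

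### C.2 Convergence to an axis

In this subsection constants may depend on $g$.

**Limit points are equilibria.** The limit set of $\hat u(t)$ is a compact, connected, invariant subset of the unit sphere of $\mathbb R^S$. Put $Q=F/|w_S|^2$ and $P=\frac d{dt}|w_S|^2$. For large $t$, we have $Q\asymp1$ and $0\le P\le CF$. By Cauchy–Schwarz,

$$\dot F\ge2|\dot w_S|^2\ge\frac{P^2}{2|w_S|^2}.$$

With (C.5), this gives

$$\frac d{dt}\log Q\ge\frac{P(P-2F)}{2F|w_S|^2}\ge-C\dot\zeta.$$

Thus $Q$ converges, and it is constant on the limit set. On $\mathbb R^S$ we have $P=2F$, so $Q$ strictly increases unless $\dot w$ is parallel to $w$. Every limit point is therefore an equilibrium of the flow of $\hat u$.

**Equilibria are hyperbolic.** Consider an equilibrium with finite support $S'$. There $\dot u=\mu u$, with $\mu=F/|w|^2>0$. By sign symmetry, the linearization preserves the tangent space within $\mathbb R^{S'}$ and each direction $e_i$, $i\notin S'$. On such an $e_i$ its eigenvalue is $-\mu-\sigma_i\kappa\le-\mu$.

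Within $\mathbb R^{S'}$, regard $F$ as a function of the variables $w_i^2$, and put $q_i=w_i^2/|w|^2$. Then

$$\dot q=2(\operatorname{diag}q-qq^\top)\nabla F(q),$$

which is a Riemannian gradient ascent on the open simplex. Moreover,

$$F(q)=\ell\,H\big((\sigma_iq_i/\ell)_i\big),\qquad \ell=\sum_i\sigma_iq_i,\qquad H(x)=\sum_i\tau_ih(\sqrt{x_i}).$$

Since $k\ge4$, the Hessian of $H$ is positive definite when all $x_i>0$. The Hessian of its perspective $F$ is therefore positive semidefinite with kernel spanned by $q$. It is positive definite along the simplex, so all $|S'|-1$ remaining eigenvalues are positive.

Finitely supported equilibria are thus hyperbolic, hence isolated and countable. By connectedness, $\hat u(t)$ converges to one of them.

**Only the axes attract positive probability.** We use the stable manifold theorem [Irw70]. For a hyperbolic fixed point of a $C^1$ local diffeomorphism of a Banach space, the points whose forward orbits stay nearby form a $C^1$ submanifold tangent to the stable subspace.

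Pull these manifolds back by the integer-time maps of the flow. The initial points attracted to equilibria with $|S'|\ge2$ then lie in countably many $C^1$ hypersurfaces of $\ell^2$. Locally, each hypersurface is transverse to some $e_i$ and meets each line parallel to $e_i$ at most once. By separability and Fubini's theorem, it has probability zero. Hence $\hat u(t)\to\pm e_\iota$ almost surely, at an exponential rate.

On (E1) and (E2) we have $\iota\in S$. Thus $\mathbb P(\iota>CJ^{1/\theta})\le Ce^{-cJ}$, which is the upper bound in (a).

### C.3 Lower bound on the basins

Fix $i$ and a small constant $\epsilon$. Consider the region

$$\max(\sigma_l,\sigma_i)\,\tau_l|u_l|^{k-2}\le\epsilon\,\sigma_i\tau_i|u_i|^{k-2}\qquad\text{for all }l\ne i. \tag{C.6}$$

In this region, even with $2\epsilon$ in place of $\epsilon$, we have $b_l\le c_*b_i$ and $b_l/\sigma_l\le b_i/\sigma_i$. By (A.1),

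$$\kappa\le(1-c_*)\sum_ls_l^2\,b_l/\sigma_l\le(1-c_*)\,b_i/\sigma_i.$$

Therefore $\frac d{dt}\log|u_i|\ge c_*b_i\ge\frac d{dt}\log|u_l|$. The region is invariant, and starting in it forces $\iota=i$.

Let $J=i^\theta$, so that $J^{\nu+1}=i^\nu$, and let $\nu'=2(\gamma-\beta)/(k-2)>0$. Condition (C.6) holds initially if

$$g_i^2\ge CJ,\qquad g_l^2\le(l/J)^\nu\quad(l<i),\qquad g_l^2\le J(l/i)^{\nu'}\quad(l>i).$$

These three events are independent. The first has probability at least $e^{-CJ}$. The second has probability at least

$$\exp\Big(J\int_0^\infty\log\mathbb P(g_1^2\le x^\nu)\,dx\Big)\ge e^{-CJ}.$$

The third has probability at least $\exp(-Ci\,e^{-J/4})\ge c$. This proves (a). ∎

## D Proof of Theorem 2(b) and (c)

Fix $g$ such that all $m$ single-neuron flows converge. Change signs so that the limits are $e_{\iota(j)}$. Constants may now depend on $g$ and $m$. Write $u_j=\omega_je_{\iota(j)}+u_j^\perp$. For $i\in I$, define

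$$\mathcal C_i=\{j:\iota(j)=i\},\qquad W_i=\sum_{j\in\mathcal C_i}\omega_j^2,\qquad \delta_i^2=\frac1{W_i}\sum_{j\in\mathcal C_i}|u_j^\perp|^2,\qquad \delta=\max_i\delta_i.$$

### D.1 Growth of the clusters

**Alignment.** In the single-neuron flows, the angles decay exponentially. So $\frac d{dt}\log\omega_j$ converges exponentially to $\sigma_{\iota(j)}\tau_{\iota(j)}$. Hence the ratios $\omega_j/\omega_l$ within each cluster are eventually below a constant $\Gamma$.

By Grönwall's inequality, $\sqrt\rho\,u_j$ converges to the single-neuron flow on every bounded time interval. Indeed, the initial points converge in $\ell^2$, and the student terms and the trajectory error have relative size $O(1/\rho+\xi)$.

Given a small $\delta_0$, we can therefore fix $t_0$ such that, for large $d$, we have $\delta(t_0)\le\delta_0$, $W_i(t_0)\asymp1/\rho$, and all ratios below $2\Gamma$.

**Local equations.** Work while the ratios are below $4\Gamma$, all $W_i\le2$, and $\delta$ is small. Directions in one cluster have inner product $1-O(\delta^2)$. Other clusters and other teacher directions exert forces of size $O(\delta^{k-1}\omega_j)$. Put $\mu=h'(1)/2>1$. For $j\in\mathcal C_i$, (A.2) gives

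$$\dot\omega_j=\sigma_i(\tau_i-W_i)\omega_j+O(\delta^2+\xi)\,\omega_j, \tag{D.1}$$

$$\dot u_j^\perp=-\Sigma\Big[(\mu-1)(\tau_i-W_i)u_j^\perp+\mu\,\omega_j\sum_{l\in\mathcal C_i}\omega_lu_l^\perp+O(\delta^3\omega_j)\Big]+O(\xi\omega_j). \tag{D.2}$$

The middle term of (D.2) can only decrease $\sum_{\mathcal C_i}|u_j^\perp|^2$. Thus

$$\dot\delta_i\le-\sigma_i(\tau_i-W_i)_+\delta_i+C(W_i-\tau_i)_+\delta_i+C(\delta^3+\xi).$$

Let $t_1$ be the first time at which some $W_i=\tau_i/2$. If $\delta_0$ is small, then $\dot\delta\le-c\delta+C\xi$ before $t_1$, and $t_1\asymp\log\rho$. Hence $\delta(t_1)\le\rho^{-c}+C\xi\le1/\Theta$.

After $t_1$, let $\bar\delta=\sup_{[t_1,t]}\delta$. By (D.1), $(W_i-\tau_i)_+\le C(\bar\delta^2+\xi)$, so $\dot\delta\le C(\bar\delta^3+\xi)$. Since $\xi=\Theta^{-2}$, it follows that $\delta\le C/\Theta$ on $[t_1,\Theta]$. Altogether,

$$\int_{t_0}^\Theta(\delta^2+\xi)\le C\delta_0^2+o(1).$$

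By (D.1), the ratios stay below $3\Gamma$ when $\delta_0$ is small. All working conditions therefore hold up to time $\Theta$.

**The risk.** We have

$$\frac d{dt}\log W_i=2\sigma_i(\tau_i-W_i)+O(\delta^2+\xi).$$

The error has bounded integral and tends to zero uniformly after time $c\log\rho$. Compare with the logistic equation started at order $1/\rho$. This gives $W_i(t_d)\to0$ if $2\sigma_i\tau_it<1$, and $W_i(t_d)\to\tau_i$ if $2\sigma_i\tau_it>1$. Since $\delta(t_d)\to0$, we obtain $\mathcal R(t_d)\to\tilde L_m(t)$.

For (3.2), constants again depend only on $a,\beta,\phi$. By (a), $\mathbb P(i\notin I)\le e^{-c\sqrt m}$ for $i\le c(\log m)^{1/\theta}$, and $\mathbb P(i\notin I)\ge1/2$ for $i\ge C(\log m)^{1/\theta}$. Summing $i^{-2a}$ proves (3.2), and hence (b). ∎

### D.2 The collapse is permanent

Now run (GF) with $k\ge6$ and $\rho\gg d$, and take $\Theta=\log^2\rho$. Put $Z_j=|\Sigma^{-1/2}u_j^\perp|^2$ and

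$$\mathcal V=\sum_jZ_j+\sum_{i\in I}\frac{(W_i-\tau_i)^2}{2\sigma_i\tau_i}.$$

**Entry.** Almost surely $Z_j(t_0)=O(d/\rho)$. By (D.2) with no trajectory error,

$$\frac d{dt}\sum_jZ_j\le C\delta^2\max_i(W_i-\tau_i)_++C\delta^4\max_iW_i.$$

The integral over $[t_0,t_1]$ tends to zero by dominated convergence, since $\delta$ decays exponentially and $W_i\to0$ at each fixed time. The integral over $[t_1,\Theta]$ is $O(\Theta^{-3})$. Hence $\mathcal V(\Theta)\to0$.

At time $\Theta$, all shares $\omega_j^2/W_i$ exceed some constant $2c_0>0$. We work while they exceed $c_0$ and $\mathcal V$ is below a small constant. In this region $\delta\asymp\max_j|u_j^\perp|\le\sqrt{\mathcal V}$.

**Expansion in $L^2$.** For $j\in\mathcal C_i$, write $\phi_i=\phi(z_i)$ and define

$$A_j=\omega_j\phi'(z_i)\langle u_j^\perp,z\rangle,\qquad B_j=\tfrac12\phi''(z_i)\big(\langle u_j^\perp,z\rangle^2-|u_j^\perp|^2\big)+|u_j^\perp|^2\chi(z_i),$$

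where $\chi(z)=\phi(z)-\frac12z\phi'(z)+\frac12\phi''(z)$. Taylor's theorem and 2-homogeneity give, each up to $O(\delta^3)$ in $L^2$,

$$f_{u_j}=\omega_j^2\phi_i+A_j+B_j,\qquad u_j^\perp\cdot\nabla f_{u_j}=A_j+2B_j,\qquad \omega_j\partial_{\omega_j}f_{u_j}=2\omega_j^2\phi_i+A_j.$$

Let

$$A=\sum_jA_j,\qquad B=\sum_{i\in I}(W_i-\tau_i)\phi_i+\sum_jB_j,\qquad N^2=\|A\|^2+\|B\|^2.$$

Every Hermite monomial coming from cluster $i$ has degree at least $k-2\ge4$ in $z_i$. Its total degree in the other variables is $0$ for $\phi_i$ and $\chi$, $1$ for $A_j$, and $2$ for the first part of $B_j$. Different clusters and different types are therefore orthogonal. In particular, $A\perp B$ and

$$\|B\|^2\ge\tfrac12\|\phi''\|^2\sum_i\Big\|\sum_{j\in\mathcal C_i}u_j^\perp u_j^{\perp\top}\Big\|_F^2\ge c\delta^4.$$

It follows that $\delta^2$, $|W_i-\tau_i|$ and $\|\sum_{\mathcal C_i}A_j\|$ are all $O(N)$. Also $N=O(\sqrt{\mathcal V})$.

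**Dissipation.** The residual on the learned features is

$$r=\sum_{i\in I}\tau_i\phi_i-f=-(A+B)+O(\delta^3).$$

By (A.1), the features outside $I$ contribute $O(\delta^k)=O(\delta^2N^2)$ to the derivatives of $Z_j$ and $\omega_j^2$. Hence

$$\dot Z_j=\langle A_j+2B_j,r\rangle+O(\delta N^2),\qquad \frac d{dt}\omega_j^2=\sigma_i\langle2\omega_j^2\phi_i+A_j,r\rangle+O(\delta N^2). \tag{D.3}$$

Summing these gives

$$\dot{\mathcal V}=\langle A+2B,r\rangle+O\big((\delta+N)N^2\big)\le-N^2/2.$$

Thus $\mathcal V$ decreases, and $\int_\Theta^tN^2\le2\mathcal V(\Theta)$.

**The shares do not drift.** In the derivative of a share, the terms containing $\phi_i$ cancel. By (D.3),

$$\frac d{dt}\frac{\omega_j^2}{W_i}=\frac{\sigma_i}{\tau_i}\langle A_j,r\rangle+O(N^2)=\frac{\sigma_i}{\tau_i}\dot Z_j+O(N^2).$$

Every share therefore changes by at most $C\mathcal V(\Theta)=o(1)$, and the trajectory never leaves the working region. We conclude that

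$$\sup_{t\ge\Theta}\Big|\mathcal R(t)-\sum_{i\notin I}\tau_i^2\Big|\to0,$$

which proves (c). ∎
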